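# The Limits of Commitment in Sequential Allocation

Claude

*Autonomous unpublished manuscript*

**Abstract.** In sequential allocation, agents submit rankings of indivisible items and are served according to a picking sequence. We study which ranking an agent with additive utilities should commit to. Aziz, Goldberg and Walsh solved this problem for two agents when the follower has a constant number of distinct values. We show that the restriction on values is unnecessary: with ties broken in the leader's favour, $O(m\log m)$ time suffices for two agents and $m$ items. Our main result is that this is the last tractable number of agents. For every fixed $n\ge3$, when the agents commit one after another, deciding whether the first can reach a given utility is $\Sigma^p_{n-1}$-complete. His optimal utility is equally hard to approximate within a factor $m^{1-\varepsilon}$, even if he values every item at 0 or 1. For unbounded $n$ the problem is PSPACE-complete. Finally, we let two followers move simultaneously. They may then have no pure Nash equilibrium, even in round robin with six items. If the leader may select their equilibrium, his problem is NP-complete. In all our hardness results, the picking sequence is part of the input and utilities are written in binary.

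## 1 Introduction

Sequential allocation divides indivisible items by means of a *picking sequence*. Each agent submits a ranking, and at each of his turns he receives the highest-ranked item that remains. Sports drafts [6] and course allocation [7] are well-known applications. Agents can gain by misreporting, and they can also gain by announcing a report before the others choose theirs.

Aziz, Goldberg and Walsh [3] analysed both effects. They showed that the one-shot game always has a pure Nash equilibrium (PNE), which they call the bluff profile. They also introduced Stackelberg strategies for the mechanism, and asked how hard it is to find the best ranking for a leader to announce. Their dynamic program handles two agents, provided that the follower has a constant number of distinct values. We know of no later progress on this question.

More is known about related problems. A best response to fixed reports is easy to compute for two agents [5], and NP-hard to compute in general [2]. Xiao and Ling [17] and Flammini and Gilbert [10] gave polynomial-time algorithms for any fixed number of agents. Amanatidis et al. [1] extended the bluff profile to cancelable utilities, and showed that submodular agents may have no PNE. In a different game, where agents choose items one turn at a time, subgame perfect play is PSPACE-hard to compute for unboundedly many additive agents [15] and for two submodular agents [13].

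In this paper, *each agent commits once, to an entire ranking, and all utilities are additive and known to everyone*. With several followers there are two natural models. The followers may commit in turn, as in Conitzer and Sandholm [9], or they may move simultaneously. We treat both.

**Results.** We first answer the question of [3] (Section 3). With two agents, committing is worth exactly as much as manipulating a truthful follower whose ties are ordered in the leader's favour. This gives an $O(m\log m)$ algorithm for all picking sequences and all additive utilities.

Since best responses are easy for every fixed number of agents, one might expect the same of commitment. We show that three agents who commit in turn already give a $\Sigma_2^p$-complete problem, and that each further agent adds exactly one level of the polynomial hierarchy (Section 4). The lower bound holds for every tie-breaking rule and for approximation within $m^{1-\varepsilon}$.

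Hierarchies of this kind are known for multilevel linear programs [14] and for bilevel and multilevel knapsack problems [8, 4]. We use the standard device of packing linear equations into the digits of a knapsack constraint. Sequential allocation has no such constraint built in, since it sees only rankings. Our main task is to make one arise from the agents' incentives, and to show that no agent can profitably evade it.

Lastly, we consider simultaneous followers (Section 5). The existence theorem of [3] fails as soon as one agent's report is fixed, even if that report is truthful. Optimal commitment against two followers is NP-complete when the leader selects their equilibrium.

## 2 Preliminaries

There are agents $1,\dots,n$, a set $O$ of $m$ items, and a picking sequence of length $m$. We write $i^a$ for $a$ consecutive turns of agent $i$. Agent $i$ has an additive utility function $u_i$, given by nonnegative rationals in binary. He may value several items equally, but his report $R_i$ is a strict ranking of $O$. The sequence fixes the size of each bundle, so adding a constant to all of an agent's values does not change his incentives. We may therefore use negative values in constructions, except for an agent whose utility is being approximated.

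In the *commitment game*, agents $1,\dots,n$ publicly announce their rankings in this order, and then the mechanism is run. The agents play a pure subgame perfect Nash equilibrium (SPNE). As in [3], ties favour the leader: an indifferent agent maximises $(u_1,\dots,u_n)$ lexicographically. Every subgame then has a unique equilibrium utility vector. The *Stackelberg value* is the equilibrium utility of agent 1. The problem **Commitment** asks whether this value is at least a given number.

Our upper bounds use the dynamic program of [17, 10]. We recall the argument because we need it to handle tie-breaking.

**Lemma 1.** *Let $n$ be fixed, and let the rankings of all agents but one be given. A ranking for the remaining agent that maximises a given linear combination of the agents' utilities can be found in polynomial time.*

*Proof.* Let the remaining agent be $n$. We process the other agents' turns in order, maintaining a prefix $P_i$ of each $R_i$, initially empty. Write $P=\bigcup_{i<n}P_i$. If turn $\tau$ belongs to agent $i<n$, a step gives him an item $o\notin P$ and extends $P_i$ to end at $o$. All other items that thereby enter $P$ go to agent $n$. The step is allowed if afterwards $|P|\le\tau$. At the end, agent $n$ also receives $O\setminus P$.

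Every execution of the mechanism gives a sequence of allowed steps, because all items of $P$ are gone after turn $\tau$. Conversely, given allowed steps, let agent $n$ rank his items first, in the order in which they were assigned. The condition $|P|\le\tau$ says that he has enough turns before $\tau$ to collect his items in $P$. By induction, the mechanism reproduces the steps.

It therefore suffices to find a longest path in an acyclic graph with at most $(m+1)^n$ states $(\tau,P_1,\dots,P_{n-1})$. ∎

Lexicographic objectives are linear combinations with coefficients of polynomial length, so the lemma covers them too.

## 3 Commitment against One Follower

Let $n=2$. Let agent 1 have turns $t_1<\dots<t_a$, and let agent 2 have turns $s_1<\dots<s_b$. Given a ranking $R$, a set of $a$ items is *late in $R$ for agent 1* if, for all $j$, its $j$-th item in the order $R$ has position at least $t_j$. Equivalently, for all $j$, the $j$-th item of its complement has position at most $s_j$. Late sets for agent 2 are defined symmetrically. The following fact is the token observation of [3]; see also [5].

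**Lemma 2.** *If one agent reports $R$, the bundles that the other can obtain are exactly those that are late in $R$ for him.*

*Proof.* Say agent 1 reports $R$. At turn $t_j$ he takes an item of position at most $t_j$, so agent 2's bundle is late. Conversely, let agent 2 rank a late set first, in the order $R$. The $j$-th item of its complement has position at most $t_j$. By induction, agent 2 has collected all his items above that position before turn $t_j$, so agent 1 takes exactly this item. ∎

The late sets for an agent are the transversals of a family of suffixes of $R$, so they are the bases of a matroid.

Let $\succ$ order the items by decreasing $u_2$, breaking ties by increasing $u_1$.

**Theorem 1.** *For two agents and any picking sequence, the Stackelberg value is the maximum of $u_1(A)$ over the sets $A$ that are late in $\succ$ for agent 1. An optimal ranking can be computed in $O(m\log m)$ time.*

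*Proof.* Fix $R_1$. Agent 2 chooses a basis of his matroid that maximises $u_2-\gamma u_1$, for a sufficiently small $\gamma>0$. The greedy basis $D$ for the order $\succ$ is such a basis, so agent 1 receives utility $u_1(O\setminus D)$. For every $j$, the $j$-th item of a greedy basis is at least as high in $\succ$ as the $j$-th item of any other basis [11]. By reporting $\succ$, agent 2 would get a basis whose $j$-th item has position at most $s_j$ in $\succ$. Hence $D$ has this property too, and $O\setminus D$ is late in $\succ$ for agent 1.

Conversely, let $A$ be late in $\succ$ for agent 1. Form $R_1$ by placing $A$ in positions $t_1,\dots,t_a$ and $O\setminus A$ in positions $s_1,\dots,s_b$, each in the order $\succ$. Let $d_j$ be the item in position $s_j$. Its position in $\succ$ is at most $s_j$, whereas an item of $A$ placed at $t_i>s_j$ has position at least $t_i$ in $\succ$. So $d_j$ is the $\succ$-best item in positions $s_j,\dots,m$ of $R_1$. By Lemma 2, the $j$-th item (in the order $R_1$) of any bundle that agent 2 can obtain is worth at most $u_2(d_j)$ to him. Taking $O\setminus A$ is therefore a best response, and agent 1 receives at least $u_1(A)$.

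To find the best $A$, go through $j=a,\dots,1$. Each time, select agent 1's most valuable unselected item among positions $t_j,\dots,m$ of $\succ$. These suffixes are nested, so an exchange makes any optimal transversal agree with each selection in turn. Sorting and a heap give the time bound. ∎

**Example 1.** In the four-item example of [3], the sequence is $1212$, agent 1 has preferences $a,d,c,b$, and $\succ$ is $a,b,d,c$. The algorithm selects $d$ from the last two positions, and then $a$. It announces $a,b,d,c$, which is the ranking found there.

## 4 A Hierarchy of Commitments

We now add further agents to the commitment game.

**Theorem 2.** *For every fixed $n\ge3$, Commitment is $\Sigma^p_{n-1}$-complete. For every fixed $\varepsilon>0$, it is $\Sigma^p_{n-1}$-hard to approximate the Stackelberg value within a factor $m^{1-\varepsilon}$. If $n$ is part of the input, Commitment is PSPACE-complete.*

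*The lower bounds hold whichever SPNE is played, even if agent 1 has values in $\{0,1\}$ and each agent's turns form at most two intervals of the picking sequence.*

We reduce from the problem of deciding a formula
$$\Phi=\exists x^1\,\forall x^2\,\exists x^3\cdots Q\,x^{n-1}\ \varphi(x^1,\dots,x^{n-1}).$$
This problem is $\Sigma^p_{n-1}$-complete for fixed $n$ and PSPACE-complete in general [16]. We may assume that each block $x^i$ has $q\ge2$ variables, and that $\varphi$ is a circuit of NAND gates with output gate $y_{\rm out}$. Put $r=n-2$, and call agent $n-1$ the *packer*.

The idea is as follows. Agent 1 ensures that agent $n$ loses a gold item unless he spends all his early turns on gold. If agent $n$ does spend them on gold, agent 1 takes an item that the packer badly wants. To prevent this, agents $2,\dots,n-1$ must draw agent $n$ towards silver items, and must keep their own bundles cheap in his eyes. This is a knapsack constraint. By filling the knapsack exactly, the packer evaluates $\varphi$, and the result determines which items remain for agents $1,\dots,r$ at the end.

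### The construction

The *bits* are the variables, the gates, and an auxiliary bit $\hat y$ for each gate $y$. Let $\beta$ be their number. For a parameter $t>q+1$, set
$$f=t+r-1,\qquad h=f+rq+1,\qquad c=2h+2\beta+1,\qquad k=(r-1)q+c.$$

**Items.** There is a set $G$ of $k$ *gold* items and a set $S$ of $k$ *silver* items. All other items are *plain*. They consist of a special item $o^*$ and items of the following types:

- $\mathsf{zero}(y)$ and $\mathsf{one}(y)$, for each bit $y$;
- $\mathsf{marker}(y)$ and $\mathsf{slack}(y)$, for each variable $y$ in blocks $1,\dots,r$;
- $\mathsf{filler}$, $\mathsf{scrap}$ and $\mathsf{favourite}$.

Each marker of block 1 has a single copy. Every other type has $4k$ copies. We number the scraps $\ell_1,\dots,\ell_{4k}$, and put $L_j=\{\ell_{jh+1},\dots,\ell_{(j+1)h}\}$ for $j=0,1,2$.

**Sequence.** The picking sequence is
$$n^k\quad \underbrace{1^{q+1}\,2^q\cdots r^q\,(n-1)^c}_{\text{middle phase}}\quad n^{\,m-2k-q-1-f}\quad \underbrace{1^t\,2\cdots r}_{f\text{ turns}}.$$
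For $n=3$ there are no agents $2,\dots,r$. The middle phase has $k+q+1$ turns, of which agents $2,\dots,n-1$ have exactly $k$. At most $3k$ items are taken by the end of this phase, so at least $k$ copies of each type with $4k$ copies survive it.

**Weights.** For a set $Y$ of plain items, let $\#\sigma$ be its number of items of type $\sigma$. Consider the system

$$
\begin{aligned}
\#\mathsf{zero}(y)+\#\mathsf{one}(y)&=1 &&\text{for each bit }y,\\
\#\mathsf{one}(y')+\#\mathsf{one}(y'')+2\,\#\mathsf{one}(y)+\#\mathsf{one}(\hat y)&=3 &&\text{for each gate }y=\mathrm{NAND}(y',y''),\\
\#\mathsf{marker}(y)-\#\mathsf{one}(y)-2\,\#\mathsf{slack}(y)&=0 &&\text{for each variable $y$ in blocks }1,\dots,r,\\
h\cdot\#\mathsf{one}(y_{\rm out})-\#\mathsf{scrap}&=-h,\\
\#\mathsf{favourite}&=0.
\end{aligned}
$$

The first line gives each bit a value, and the second forces every gate to be evaluated correctly. The third sets each variable of blocks $1,\dots,r$ to the parity of its number of markers. Any marker counts and any $x^{n-1}$ therefore extend to a solution. A solution with assignment $x$ has $(1+\varphi(x))h$ scraps.

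Number the equations $1,\dots,p$ in the order shown, and let $B=hk+1$. The *weight* $w(o)$ of an item is the sum over $e$ of $B^e$ times the coefficient of its type in equation $e$. Fillers, gold, silver and $o^*$ have weight 0. Let $K$ be the same combination of the right-hand sides. All coefficients and right-hand sides have absolute value at most $h$, which gives two facts.

- **(W1)** If $|Y|\le k-1$, then $w(Y)=K$ if and only if $Y$ solves the system. Indeed, the error in each equation is less than $B$ in absolute value, and if $w(Y)=K$ then the first nonzero error would be divisible by $B$.
- **(W2)** Scraps have weight $-B^{p-1}$, and favourites have weight $B^p$. All other weights are integers strictly between these. Also $|K|<B^p$.

**Utilities.** Let $W=2mB^p$ and $\delta=1/(2m^2)$.

- Agent 1 values the items of $L_2$ at 1, and all others at 0.
- Agent $i\in\{2,\dots,r\}$ values fillers and markers of block $i$ at 5. If $i$ is odd, he values the items of $L_2$ at 2 and those of $L_1$ at 1. If $i$ is even, these two values are exchanged. He values all other items at 0.
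- The packer values $o^*$ at $W$, and any other item $o$ at $w(o)+\eta(o)$. The *bonus* $\eta$ is $2\delta$ for markers of block 1, $-2\delta$ for other markers, and $-j\delta^2$ for $\ell_j$. It is $\delta$ for type $\mathsf{one}(y_{\rm out})$ if $n-1$ is odd, and for type $\mathsf{zero}(y_{\rm out})$ if $n-1$ is even. All other bonuses are 0.
- Agent $n$ values gold items at $kW-K-\frac12$, silver items at $W$, the scrap $\ell_j$ at $w(\ell_j)+j\delta^2$, and other items at their weight.

Note that $\sum_{j\le 4k} j\delta^2\le\delta/2$ and $\sum_o|\eta(o)|<1$. The packer prefers every bundle with $o^*$ to every bundle without it. Apart from $o^*$, he strictly prefers favourites to all other items.

### Openings and runs

The set of agent $n$'s first $k$ items is his *opening*. The last $f$ items allocated are the *leftovers*. A best response of agent $n$ consists of an opening, followed by taking the best available items after the middle phase. It minimises his *loss*, the value to him of the items he does not get.

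Given $R_1,\dots,R_{n-1}$ and a set $E$ of at most $2k$ items, *run $E$* is the middle phase carried out with $E$ removed beforehand. An item is *gone* if it has been removed or picked. Runs have three elementary properties.

- **(R1)** Additionally removing items that are not picked in the first $\tau$ turns does not change those turns.
- **(R2)** If $E\subseteq E'$, then after each turn, everything gone in run $E$ is gone in run $E'$. By induction, if the item picked in run $E$ is available in run $E'$, it is picked there too.
- **(R3)** Suppose that in run $E$ agent $j$ takes an item that survives run $E'$. Then all his picks in run $E'$ are ranked above that item. So in run $E$ they are gone by the end of his turns.

The *cost* of an opening is $k$ times the number of gold items picked in its run, plus the number of silver items picked. Because $W$ is large, an optimal opening has minimum cost. The opening $G$ always has cost at most $k$.

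**Lemma 3.** *Suppose that agent $n$ best-responds, and that $z$ scraps are picked in the middle phase. Then the leftovers are scraps of index at most $z+f$. In particular, if the packer takes no scrap, the leftovers lie in $L_0$.*

*Proof.* At least $k\ge f$ scraps survive the middle phase. By (W2), agent $n$ leaves the $f$ of them with the smallest indices.

Suppose his opening $E$ contained an item $s$ that he values less than a leftover $o$. By (R1) and (R2), every item picked in run $E-s+o$ is either $s$ or picked in run $E$. He could therefore obtain his bundle with $s$ replaced by $o$, which is a contradiction.

So any scrap of smaller index than a leftover is itself a leftover or is picked in the middle phase. For the last claim, agents $1,\dots,r$ have $rq+1=h-f$ turns in that phase. ∎

From now on, fix an arbitrary SPNE. The *play after $R_1,\dots,R_i$* is the outcome when the remaining agents follow it.

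**Lemma 4.**

*(a) For $2\le i\le r$, in the play after any $R_1,\dots,R_{i-1}$, agent $i$ takes only fillers and markers of block $i$ in the middle phase.*

*(b) Suppose the packer takes a scrap in the play after $R_1,\dots,R_r$. Then he also takes $o^*$, and one of agents $1,\dots,r$ takes $o^*$ in run $G$.*

*Proof.* (a) Agent $i$ secures $5q$ by ranking fillers first. His last item is a scrap, so any other kind of pick in the middle phase leaves him with at most $5(q-1)+2+2<5q$.

(b) Suppose the packer ranks gold first, then $o^*$, then favourites. Every opening other than $G$ then has cost at least $k$, while $G$ has cost at most $rq+1<k$. So agent $n$ opens with $G$. The packer gets $o^*$ and $c-1$ favourites if $o^*$ reaches him, and $c$ favourites otherwise. A bundle containing a scrap is worse than the first of these bundles. It is also worse than the second unless it contains $o^*$. ∎

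### Traps

Let $T$ be a set of $q$ plain items other than $o^*$. The ranking $R_1$ is a *trap with set $T$* if:

- its first $q+1$ entries are $T$ and one gold item, in any order;
- its next $k-1$ entries are the other gold items;
- its next entry is $o^*$.

With a trap, agent 1 takes $T+o^*$ in run $G$. Under every other opening he takes a gold item.

Call $R_1,\dots,R_{n-1}$ *tight* if agents $2,\dots,n-1$ take only silver items in run $G$, and only plain items in run $S$. The next lemma provides the knapsack constraint.

**Lemma 5.** *Let $R_1$ be a trap, and let $R_2,\dots,R_{n-1}$ be arbitrary.*

*(a) Every optimal opening is $G$ or $S$, and $S$ can be optimal only if the rankings are tight.*

*(b) Suppose the rankings are tight and the packer takes $o^*$ in run $S$. Let $Y$ consist of the other $k-1$ items taken by agents $2,\dots,n-1$ in that run. Then agent $n$ opens with $S$ if $w(Y)\le K$, and with $G$ otherwise.*

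*Proof.* (a) Let $E\ne G$ be optimal. Its cost is at least $k$, so both $E$ and $G$ have cost exactly $k$. Thus in run $E$ no silver is picked, and agents $2,\dots,n-1$ take only plain items. In run $G$, agent 1 takes $T+o^*$ and the others take exactly $S$.

In run $E$, the set $T$ is gone after agent 1's turns. Each of agents $2,\dots,n-1$ has at least two turns, so he takes a plain item outside $T+o^*$. That item survives run $G$. By (R3), all silver is gone in run $E$. Since none is picked, $E=S$, and the rankings are tight.

(b) With either opening, agent $n$ loses $T$, $o^*$ and $f$ leftover scraps. With $G$ he also loses $k$ silver items. With $S$ he also loses $Y$ and one gold item. His loss with $S$ minus his loss with $G$ is therefore $w(Y)-K-\frac12$, up to an error of at most $\delta/2$. As $w(Y)-K$ is an integer, the claim follows. ∎

We next show that no other ranking can help agent 1.

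**Lemma 6.** *If the packer takes a scrap in the play after $R_1$, then $R_1$ is a trap.*

*Proof.* Consider the rankings announced in this play, and let $E$ be the opening. By Lemma 4(b), the packer takes $o^*$ in run $E$, while one of agents $1,\dots,r$ takes it in run $G$.

*Step 1: agent 1 takes a gold item.* Suppose agents $1,\dots,r$ take no gold in run $E$. By (R1) they leave $o^*$ in run $E\cup G$, and by (R2) they leave it in run $G$. This is false, so one of them takes a gold item $d$. By Lemma 4(a), it is agent 1.

The minimum cost is therefore $k$. Hence every other pick in run $E$ is plain, and all of $S$ is picked in run $G$. Let $T$ be agent 1's other $q$ picks in run $E$. Note that $o^*\notin T$.

*Step 2: the picks in run $G$ are exactly $T$, $o^*$ and $S$.* Let $P$ be the prefix of $R_1$ ending at agent 1's last pick in run $E$. Its items outside $T+d$ belong to $E$. Suppose one of these, say $s$, is not gold. Under the opening $E-s+d$, agent 1 takes $T+s$ and all later picks of the middle phase are unchanged. The cost is then at most 1, which is impossible.

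So $P\subseteq T\cup G$, and agent 1 takes $T$ in run $G$. Together with $o^*$ and $S$, this accounts for all $k+q+1$ picks.

*Step 3: $E=S$.* In run $E$, each agent $j\in\{2,\dots,n-1\}$ takes a plain item $o_j\notin T+o^*$. By Step 2, it survives run $G$. By (R3), everything $j$ takes in run $G$ is gone in run $E$ by the end of his turns.

For $j\le r$ this excludes $o^*$, so it is agent 1 who takes $o^*$ in run $G$. Agents $2,\dots,n-1$ therefore take exactly $S$ in run $G$. All silver is thus gone in run $E$ without being picked, so $E=S$. It follows that $P=T+d$, and that only gold items lie between $P$ and $o^*$ in $R_1$.

*Step 4: all gold precedes $o^*$.* Suppose that a gold item $d'$ follows $o^*$ in $R_1$. It survives run $E$, so each agent $j\in\{2,\dots,n-1\}$ ranks it below $o_j$, and hence below his picks in run $G$.

Let $s$ be the packer's last pick in run $G$. Run $G-d'+s$ agrees with run $G$ until the last turn. At that turn no silver remains, and the packer does not take $d'$ because $o_{n-1}$ is available. This opening has cost $k-1$, a contradiction. ∎

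### Simulating the quantifiers

A trap with set $T$ encodes the assignment $x^1$ in which a variable is 1 exactly when its marker is outside $T$. By padding $T$ with fillers, agent 1 can encode any assignment.

Now let $2\le i\le r$. Given the earlier rankings, call $R_i$ *regular* if agent $i$ takes only silver in run $G$, and takes only fillers and markers of block $i$ in run $S$. This does not depend on later rankings. A regular $R_i$ encodes the assignment $x^i$ given by the parities of his marker counts in run $S$.

After a trap and regular rankings, agent $i$ can encode any $x^i$. He ranks $S$ first, then one marker for each variable that he sets to 1, then fillers.

**Lemma 7.** *Let $1\le i\le r$. Let $R_1$ be a trap, and let $R_2,\dots,R_i$ be regular. Let $v\in\{0,1\}$ be the truth value of $\Phi$ when its first $i$ blocks are fixed to the encoded assignments. In the play after $R_1,\dots,R_i$, agent $n$ opens with $S$ and the leftovers lie in $L_{1+v}$.*

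*Proof.* We use downward induction on $i$.

Let $i=r$, and let $Y_0$ be the set taken by agents $2,\dots,r$ in run $S$. For every $x^{n-1}$, there is a set $Z$ of $c$ plain items, available to the packer in run $S$, with these properties:

- $Z$ contains $o^*$, all markers of block 1 outside $T$, and no other marker;
- $Y_0\cup Z-o^*$ solves the system with assignment $(x^1,\dots,x^{n-1})$.

Indeed, besides $o^*$ we need $\beta$ items for the bits, at most $rq\le\beta$ markers and slack items, and at most $2h$ scraps. Fillers make up the rest. If the packer ranks $S$ first and $Z$ next, the rankings are tight, and Lemma 5(b) gives him $Z$.

So in equilibrium his bundle contains $o^*$. By Lemma 5, agent $n$ then opens with $S$, the rankings are tight, and $w(Y)\le K$. The packer's utility is $W+w(Y)-w(Y_0)$ plus his bonuses. Since $\sum_o|\eta(o)|<1$, he attains $w(Y)=K$. By (W1), $Y$ solves the system.

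Among solutions, omitting an available marker of block 1, or taking any other marker, costs him $2\delta$. The output bit affects his bonus by at most $\delta$, and the scraps by at most $\delta/2$. His bundle is therefore one of the sets $Z$ above. Moreover, if it is possible, he chooses $x^{n-1}$ so that $\varphi=1$ when $n-1$ is odd, and $\varphi=0$ when $n-1$ is even. Hence $\varphi(x)=v$.

Finally, his $(1+v)h$ scraps are those of smallest index outside $T$. So all scraps of index at most $(1+v)h$ are gone after the middle phase. By Lemma 3, the leftovers have index at most $(1+v)h+q+f\le(2+v)h$. They lie in $L_{1+v}$.

Now assume the claim for some $i\ge2$, and consider the play after $R_1,\dots,R_{i-1}$. By the induction hypothesis, a regular $R_i$ gives agent $i$ utility $5q+1$ or $5q+2$. He gets the larger amount exactly when the resulting truth value is 1 for odd $i$, or 0 for even $i$.

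Suppose his equilibrium ranking is not regular. The opening cannot be $S$, since Lemmas 4(a) and 5(a) would then make the ranking regular. So it is $G$, and agent 1 takes $o^*$. By Lemma 4(b) the packer takes no scrap, and by Lemma 3 the leftovers lie in $L_0$. Agent $i$ gets only $5q$, a contradiction.

So $R_i$ is regular. It maximises the truth value if $i$ is odd, and minimises it if $i$ is even. This proves the claim for $i-1$. ∎

*Proof (of Theorem 2).* If $\Phi$ is true, agent 1 can announce a trap that encodes a winning $x^1$. By Lemma 7, his last $t$ items lie in $L_2$, so his equilibrium utility is at least $t$.

Suppose $\Phi$ is false. If $R_1$ is a trap, the leftovers lie in $L_1$ by Lemma 7. Otherwise they lie in $L_0$ by Lemmas 6 and 3. Either way, agent 1 gains only in the middle phase, and his utility is at most $q+1$.

We have $m=O(\beta(t+\beta))$, and all utilities have polynomially many digits. Take $t=\beta^\alpha$ for a constant integer $\alpha\ge2$ with $\alpha-1>(\alpha+1)(1-\varepsilon)$. Then $t/(q+1)\ge\beta^{\alpha-1}>m^{1-\varepsilon}$ once $\beta$ is large enough, which padding ensures. This proves the lower bounds, for an arbitrary SPNE.

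For the upper bounds, let $V_j$ map $R_1,\dots,R_j$ to the equilibrium utility vector under the tie-breaking rule of Section 2. For fixed $n$, Lemma 1 computes $V_{n-1}$ in polynomial time.

Suppose $V_j$ is computable in polynomial time with a $\Sigma^p_d$ oracle. It is then a $\Sigma^p_{d+1}$ question whether some $R_j$ makes $(u_j,u_1,\dots,u_n)$ lexicographically at least a given vector. Binary search therefore computes $V_{j-1}$ with a $\Sigma^p_{d+1}$ oracle. So $V_1$ needs only a $\Sigma^p_{n-2}$ oracle, and guessing $R_1$ puts Commitment in $\Sigma^p_{n-1}$.

For unbounded $n$, depth-first evaluation of the game tree uses polynomial space. ∎

The reduction also bears on finding a good ranking. Any $R_1$ that gives agent 1 more than $q+1$ is a trap, and its first $q+1$ entries reveal a winning choice of $x^1$.

## 5 Simultaneous Followers

Suppose now that agent 1 announces $R_1$, and that agents 2 and 3 then report simultaneously. If $R_1$ is the bluff ranking, the followers have a PNE, because the bluff profile is a PNE of the whole game [3, 1]. For other rankings this can fail.

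**Theorem 3.** *There is an instance with three agents, strict preferences and sequence $123123$ in which agents 2 and 3 have no PNE when agent 1 commits to his true ranking.*

*Proof.* Agent 1 has the ranking $z,c,d,e,a,b$, so he takes $z$ first. The other utilities are as follows.

| | $z$ | $a$ | $b$ | $c$ | $d$ | $e$ |
|---|---|---|---|---|---|---|
| agent 2 | 8 | 7 | 6 | 4 | 2 | 1 |
| agent 3 | 8 | 7 | 6 | 2 | 4 | 1 |

Suppose there is a PNE. If agent 2 begins his ranking with $c,a,b$, he gets $c$. Agent 1's second item is then $d$ or $e$, so agent 2 also gets $a$ or $b$. His equilibrium utility is thus at least 10, and his bundle is $\{a,b\}$, $\{a,c\}$ or $\{b,c\}$.

If it is $\{a,b\}$, agent 3 has utility at most 6. He could get at least 7 by ranking $a,b$ first. So agent 2 gets $c$ and one of $a,b$. He must take $c$ at his first turn, since otherwise it is gone before his second.

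Agent 3 can now secure 10 by taking $d$, because agent 1 then takes $e$ and only $a,b$ remain. As agent 2 gets one of $a,b$, agent 3's equilibrium bundle must contain $d$. He takes it at his first turn, since otherwise agent 1 does. Hence he ranks $d$ above $a$, $b$ and $e$.

Now let agent 2 rank $a,b$ first. He takes $a$, agent 3 takes $c$ or $d$, and agent 1 takes the other of these. Agent 2 then takes $b$. His utility rises from at most 11 to 13, a contradiction. ∎

We therefore restrict the leader to rankings that leave the followers a PNE, and we let him select that PNE. His *optimistic value* is his greatest utility over all profiles in which both followers best-respond.

**Theorem 4.** *For three agents, deciding whether the optimistic value is at least a given number is NP-complete.*

*Proof.* For membership, guess the profile and check it with Lemma 1.

Partition remains NP-complete when the two parts must have equal size [12]. After shifting and scaling, an instance consists of rationals $e_1,\dots,e_{2q}$ with $\sum_j e_j=0$ and $\sum_j|e_j|<1$. The question is whether some $q$ of them sum to zero. We use the sequence $3^{2q}\,1^q\,2^{2q}\,3^{4q}$ and the following items.

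| | number | $u_1$ | $u_2$ | $u_3$ |
|---|---|---|---|---|
| gold item $j$ | one for each $j\le 2q$ | $2+e_j$ | 0 | $2+e_j$ |
| silver | $2q$ | 0 | 0 | 1 |
| plain | $5q$ | 0 | 1 | 0 |

Agent 3 loses at most $2q$ if he opens with the gold. His loss is always at least agent 1's utility, so the optimistic value is at most $2q$. Equality requires agent 1 to receive $q$ gold items whose numbers $e_j$ sum to zero.

Conversely, let $T$ be such a set of gold items. Agent 1 ranks $T$ first, then the other gold, then the plain items. Agent 2 ranks silver first and plain items next. Agent 3 opens with the silver. Agent 1 gets utility $2q$, agent 2 gets his maximum possible utility, and agent 3 loses $2q$.

Suppose agent 3 instead omits $j\ge1$ silver items from his opening. He loses all $j$ of them, which settles the case $j=2q$. If $j<2q$, he also loses at least $\min(q,2q-j)$ gold items. His loss then exceeds
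$$j+2\min(q,2q-j)-1\ge2q.$$
So both followers best-respond, and the optimistic value is $2q$. ∎

## 6 Conclusion

For general picking sequences and additive utilities, we have determined the complexity of committing in turn for every number of agents. Two agents require only $O(m\log m)$ time, with no restriction on values. For each fixed $n\ge3$ the problem is $\Sigma^p_{n-1}$-complete. A second follower also makes commitment hard when the followers move simultaneously, and it can leave them without a pure equilibrium.

Our reductions use long intervals of consecutive turns, and they give two agents many distinct values written in binary. It remains open whether commitment against two followers is tractable for round robin, or when every follower has a constant number of distinct values.
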